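# Bayes-Optimal Reinforcement Learning from Scalar Bootstrapped Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free Bayesian reinforcement learning updates its beliefs from one scalar bootstrapped target per transition. Fellows et al. (2024) state that the resulting predictive Bellman operator equals the optimal Bayesian Bellman operator for every measurable $Q$-function. We show that this identity is false in general, and that a stronger conclusion holds after an arbitrarily small change to the $Q$-function. An explicit output layer makes the entire model-free posterior equal to the model-based one. The layer is unbiased, preserves greedy policies, and depends on neither the model nor the prior. We also find three sharp limits of the unmodified operator. Its identity holds for generic approximators under every modulus of continuity weaker than Lipschitz, but not under Lipschitz continuity. It always has a Bayes-optimal fixed point within $\epsilon\gamma^{-t}$ of the optimal $Q$-function at time $t$, whereas all fixed points of size $o(\gamma^{-t})$ can lose almost the whole return. With $L$-Lipschitz targets, the smallest achievable sum of Bellman error and suboptimality has worst-case order $1/L$, independently of the state dimension.

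## 1 Introduction

A reinforcement learning (RL) agent usually has to act before it knows its environment. Bayesian RL (BRL) places a prior on the environment and asks for the history-dependent policy with the largest expected return. Such a policy is called Bayes-optimal (Martin, 1967; Duff, 2002). The direct way to compute it uses a posterior over reward and transition distributions.

Model-free BRL uses a likelihood for the scalar target $b_t=r_t+\gamma\max_aQ(h_{t+1},a)$ instead. Averaging the next target under the resulting posterior gives a predictive Bellman operator $B^+$. The main theorem of Fellows et al. (2024, Theorem 3.2), which underlies their Bayesian exploration network (BEN), states that

$$B^+[Q]=B^\star[Q]\tag{1}$$

for every measurable $Q$, where $B^\star$ is the optimal Bayesian Bellman operator. They conclude that fixed points of $B^+$ yield Bayes-optimal policies.

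However, two transitions can have the same value while supporting different hypotheses. A target then loses information that later decisions need. This happens in the tiger problem studied in that paper, where (1) fails at the optimal $Q$-function (Section 5). An improvement of the theorem must therefore also correct it.

Our main result, Theorem 3.2, does so without any sufficiency assumption on the environment. After a small random rounding of an arbitrary approximator, the posterior computed from scalar targets is exactly the posterior computed from full transitions. This gives (1), as well as agreement of all other posterior predictions. A Lipschitz version of the rounding loses this exactness with an explicit probability per step. We use the same construction, together with matching counterexamples, to determine how much regularity and boundedness the unmodified method can tolerate.

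## 2 Preliminaries

### 2.1 Contextual RL

A context $\phi$ in a Borel set $\Phi\subseteq\mathbb R^d$ indexes a Markov decision process (MDP). All contexts share a Borel state space $\mathcal S\subseteq\mathbb R^n$, a finite action set $\mathcal A$, an initial distribution $P_0$ and a discount factor $\gamma\in(0,1)$. A *transition* is a reward and a next state, $x_t=(r_t,s_{t+1})\in\mathcal X:=[0,1]\times\mathcal S$.

**Assumption 2.1.** In context $\phi$, transitions have a jointly Borel density $p(x\mid s,a,\phi)$ with respect to a probability kernel $\lambda(dx\mid s,a)$ that does not depend on $\phi$.

Histories are defined by $h_0=s_0$ and $h_{t+1}=(h_t,a_t,x_t)$. We identify actions with integers and give the set $\mathcal H_t$ of histories of length $t$ the Euclidean metric. When $h$ and $s$ appear together, $s$ is the last state of $h$.

### 2.2 Bayesian RL

Given a prior $P_\Phi$, the posterior is

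$$\mu(d\phi\mid h_t)\propto \ell(\phi\mid h_t)P_\Phi(d\phi),\qquad \ell(\phi\mid h_t):=\prod_{i<t}p(x_i\mid s_i,a_i,\phi).$$

Whenever a normalising constant is zero or infinite, we set the posterior equal to the prior. Averaging transitions under $\mu$ gives the Bayes-adaptive MDP (BAMDP). We write $J^\pi$ for the expected discounted return of a history-dependent policy in it, and $J^\star:=\sup_\pi J^\pi$.

For a function $Q$ of histories and actions, put $V_Q(h):=\max_aQ(h,a)$ and

$$\beta_Q(h,a,x):=r+\gamma V_Q(h,a,x),\qquad m_Q(h,a,\phi):=\int\beta_Q(h,a,x)\,p(x\mid s,a,\phi)\,\lambda(dx\mid s,a).$$

We call $\beta_Q$ the bootstrap function. The optimal Bayesian Bellman operator is

$$B^\star[Q](h,a):=\int m_Q(h,a,\phi)\,\mu(d\phi\mid h).$$

It is a contraction on bounded Borel functions. Its fixed point $Q^\star$ takes values in $[0,1/(1-\gamma)]$, and every policy that is greedy for $Q^\star$ is Bayes-optimal.

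Unless stated otherwise, probabilities of histories refer to the BAMDP with uniformly random actions. On each $\mathcal H_t$, a null set for this law is null under every policy.

### 2.3 Related Work

Fellows et al. (2021) interpret Bayesian inference from bootstrapped targets as inference about Bellman operators. Fellows et al. (2024) extend this to history-dependent $Q$-functions, and we use their formulation. Guo et al. (2025) and Ho et al. (2026) criticise temporal-difference likelihoods and construct posteriors over the optimal value function of the underlying MDP. Their subject is that posterior rather than Bayes-optimal planning. We know of no earlier counterexample to (1) or repair of it.

Several of our ingredients are classical. The model-free likelihood is a partial likelihood in the sense of Cox (1975). Denny (1964) constructed a continuous real-valued function on Euclidean space that is injective almost everywhere, and hence a sufficient statistic for absolutely continuous models. Lipschitz statistics are far more restricted (Hipp, 1974). Our layer combines the idea of storing data in digits with dithered rounding (Gray and Stockham, 1993). The work here is to obtain unbiasedness, exact likelihoods and the optimal Lipschitz trade-off together, near any prescribed target.

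A fixed point of $B^+$ resembles a rational expectations equilibrium, with the target playing the role of a price. Kreps (1977) showed that coinciding prices can obstruct such equilibria. Radner (1979) and Jordan (1982) proved generic existence of revealing and nearly revealing equilibria, respectively. Our counterexamples are inspired by the first of these phenomena. The martingale in Theorem 3.7 is a rational bubble (Blanchard and Watson, 1982), used here to carry information.

## 3 Analysis of Model-Free BRL

*All proofs are in Appendix B.* We address three questions.

I) Can scalar targets reproduce Bayesian inference for every approximator, model and prior?

II) For which approximators does (1) hold without modification?

III) When do exact or approximate fixed points give Bayes-optimal policies?

Throughout, approximators satisfy the following assumption.

**Assumption 3.1.** $Q$ is Borel, and $\|Q\|_t:=\sup_{\mathcal H_t\times\mathcal A}|Q|$ is finite for every $t$.

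### 3.1 Model-Free BRL Formulation

The Bellman distribution in context $\phi$ is the pushforward of the transition distribution under $\beta_Q(h,a,\cdot)$. Let $\kappa(dx\mid h,a,b)$ be the conditional law of $x\sim\lambda(\cdot\mid s,a)$ given $\beta_Q(h,a,x)=b$. With respect to the pushforward of $\lambda$, the Bellman distribution has density

$$p_Q(b\mid h,a,\phi):=\int p(x\mid s,a,\phi)\,\kappa(dx\mid h,a,b).\tag{2}$$

With $b_i:=\beta_Q(h_{i+1})$, the bootstrapped posterior and the predictive operator of Fellows et al. (2024) are

$$\mu_Q(d\phi\mid h_t)\propto\ell_Q(\phi\mid h_t)P_\Phi(d\phi),\qquad \ell_Q(\phi\mid h_t):=\prod_{i<t}p_Q(b_i\mid h_i,a_i,\phi),\tag{3}$$

$$B^+[Q](h,a):=\int m_Q(h,a,\phi)\,\mu_Q(d\phi\mid h).$$

Changing the dominating measure in (2) only introduces a factor that is free of $\phi$, so these objects are almost surely unique.

We say that step $t$ is *decoded* if $\kappa(\cdot\mid h_t,a_t,b_t)=\delta_{x_t}$. A decoded step contributes the same factor to $\ell_Q$ as to $\ell$. When $\beta_Q(h,a,\cdot)$ is injective, we use the version of $\kappa$ for which every transition is decoded.

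Section 4.1 defines an output layer $Q\mapsto Q^U$. It has an accuracy parameter $\epsilon$, a smoothing parameter $\eta$ and a random dither $U$, and it does not depend on the model or the prior. Write

$$\bar B[Q]:=\mathbb E_U\,B^+[Q^U].$$

Our main theorem answers Question I.

**Theorem 3.2.** *Let Assumptions 2.1 and 3.1 hold, and let $0<\epsilon\le1/2$ and $0\le\eta<1$.*

*(a) The difference $Q^U(h,a)-Q(h,a)$ does not depend on $a$, has mean zero over $U$, and is at most $\epsilon/\gamma$ in absolute value.*

*(b) If $\eta=0$, then for every value of $U$, at every history and action,*

$$\mu_{Q^U}=\mu,\qquad B^+[Q^U]=B^\star[Q^U],\qquad\bar B[Q]=B^\star[Q].$$

*(c) If $\eta>0$, then for almost every $h_t$ and every $a$,*

$$\mathbb P_U\big(\mu_{Q^U}(\cdot\mid h_t)=\mu(\cdot\mid h_t)\big)\ge(1-\eta)^t,$$

$$\big|\bar B[Q]-B^\star[Q]\big|(h_t,a)\le t\eta\,\sup_{\phi,\phi'}\big|m_Q(h_t,a,\phi)-m_Q(h_t,a,\phi')\big|.$$

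*Moreover, if $\beta_Q$ is $G$-Lipschitz on a subset of $\mathcal H_{t+1}$, then for every $U$ the function $\beta_{Q^U}$ is Lipschitz on that subset with constant*

$$\frac{G+\epsilon}{(1-\epsilon)\eta}.$$

The statements about posteriors use only that $\beta_Q$ is real-valued and Borel. Their proofs apply equally to unbounded rewards, and to Borel action spaces under any fixed policy.

Part (c) is proved by decoding each step with probability at least $1-\eta$. This trade-off between decoding and smoothness has the optimal leading constant.

**Proposition 3.3.** *Let $n\ge1$ and let $\lambda$ be Lebesgue measure on $\mathcal X=[0,1]^{n+1}$. If $\beta_Q(h,a,\cdot)$ is $L$-Lipschitz and uniformly within $\epsilon$ of $(r,s')\mapsto r$, then the transitions that are not decoded have measure at least $(1-2\epsilon)/L$.*

For this target $G=1$, and the layer achieves $\eta=(1+\epsilon)/((1-\epsilon)L)$ whenever that number is below one. The two bounds agree as $\epsilon\to0$.

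### 3.2 Sufficiency Matters

We begin Question II with an exact criterion.

**Proposition 3.4.** *Suppose the transition densities are positive and uniformly bounded, and fix $Q$, $h$ and $a$. Then (1) holds at $(h,a)$ for every prior if and only if at least one of*

$$\phi\mapsto m_Q(h,a,\phi),\qquad \phi\mapsto\ell_Q(\phi\mid h)/\ell(\phi\mid h)$$

*is constant.*

Consider the *truncated Gaussian model*: $n\ge1$, $\mathcal X=\Phi=[0,1]^{n+1}$, $\lambda$ is Lebesgue measure, and $p(x\mid s,a,\phi)\propto\exp(-\|x-\phi\|^2/2)$.

**Corollary 3.5.** *In the truncated Gaussian model, the following hold.*

*(a) If (1) holds at $(h_t,a)$ for every prior and $\beta_Q(h_t,a,\cdot)$ is not almost everywhere constant, then $\kappa(\cdot\mid h_i,a_i,b_i)$ is a point mass for every $i<t$.*

*(b) Suppose every $\beta_Q(h,a,\cdot)$ is Lipschitz with almost everywhere nonzero gradient. Then, for Lebesgue-almost every $(\phi_1,\phi_2)$ and every prior with support $\{\phi_1,\phi_2\}$, identity (1) fails almost surely at every time $t\ge1$.*

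The hypothesis of (b) is the regularity under which Fellows et al. (2024, Corollary 3.4) derive their Bellman density. Part (a) explains why our layer stores the transition in the target: even in this simple model, a guarantee for all priors requires it.

### 3.3 Generic Approximators

The situation reverses under any weaker modulus of continuity. Let $\mathcal S$ be compact. Let $\varpi:[0,\infty)\to[0,\infty)$ be continuous, strictly increasing and concave, with $\varpi(0)=0$. For $f:\mathcal H_t\to\mathbb R$, put

$$\|f\|_\varpi:=\sup|f|+\sup_{h\ne h'}\frac{|f(h)-f(h')|}{\varpi(\|h-h'\|)}.$$

Let $\mathcal Q_\varpi$ consist of those $Q$ whose restrictions $Q(\cdot,a)|_{\mathcal H_t}$ have uniformly bounded norms and are each limits of Lipschitz functions in this norm. It is a Banach space under the supremum of these norms. The choice $\varpi(u)=u^\alpha$ with $\alpha<1$ gives the little Hölder spaces.

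**Theorem 3.6.** *Fix $\lambda$ and $P_0$. If $\varpi(u)/u\to\infty$ as $u\downarrow0$, there is a dense $G_\delta$ subset of $\mathcal Q_\varpi$ each of whose members satisfies $\mu_Q=\mu$ and (1) almost surely, for every model dominated by $\lambda$ and every prior. If $\varpi(u)/u$ is bounded, then in the truncated Gaussian model every $Q$ in a neighbourhood of zero violates (1) with positive probability for some prior.*

### 3.4 Fixed Points

We turn to Question III. A *fixed point* is a function with $Q=B^+[Q]$ almost surely. Here $B^+$ is the original operator, with no averaging over a dither.

**Theorem 3.7.** *Let $\gamma,\epsilon\in(0,1)$.*

*(a) Every BAMDP satisfying Assumption 2.1 has a fixed point $Q$ such that $\mu_Q=\mu$, the greedy policies of $Q$ are exactly those of $Q^\star$, and*

$$\|Q-Q^\star\|_t\le\epsilon\gamma^{-t}\quad\text{for all }t.$$

*(b) There is a BAMDP with finitely many states, rewards and contexts in which bounded fixed points exist and $J^\star\ge\gamma/4$, but every greedy policy $\pi$ of every fixed point with $\liminf_t\gamma^t\|Q\|_t=0$ satisfies $J^\pi\le\epsilon J^\star$.*

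Thus the model-free Bellman equation always has an exactly Bayes-optimal solution, and the growth allowed in (a) cannot be reduced to $o(\gamma^{-t})$. In particular, complete optimisation over bounded approximators can lose almost all of the return.

## 4 The Dithered Output Layer

### 4.1 Layer Specification

**Soft rounding.** For $0\le\zeta<1$, let

$$S_\zeta(y):=\int_{-1/2}^{1/2}\lfloor y+\zeta v\rfloor\,dv.$$

We call the intervals $(k-\zeta/2,k+\zeta/2)$, $k\in\mathbb Z$, *ramps*. The function $S_\zeta$ equals $\lfloor y\rfloor$ outside the ramps and is affine with slope $1/\zeta$ on each ramp. There are no ramps when $\zeta=0$.

**Decomposition of the target.** Set

$$w_j:=\frac{\epsilon^2}{2^{j+1}(j+1)!}\quad(j\ge0),\qquad \zeta_0:=(1-\epsilon)\eta,\qquad\zeta_j:=2^{-j}\epsilon\eta\quad(j\ge1).$$

Let $\sigma(y):=1/(1+e^{-y})$, and number the coordinates of $x$ as $x^{(0)},\dots,x^{(n)}$. Define functions of $(h,a,x)$ by

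$$g_j:=j\,\sigma\big(x^{(j\bmod(n+1))}\big)\quad(j\ge1),\qquad g_0:=\frac1{w_0}\Big(\beta_Q-\sum_{j\ge1}w_jg_j\Big).$$

Then $\beta_Q=\sum_{j\ge0}w_jg_j$.

**Output.** Let $U=(U_{t,j})_{t,j\ge0}$ be independent uniform variables on $[0,1)$, independent of the trajectory. Round each term separately:

$$\tilde\beta(h_{t+1}):=\sum_{j\ge0}w_j\,S_{\zeta_j}\big(g_j(h_{t+1})+U_{t,j}\big).\tag{4}$$

Finally, set $Q^U:=Q$ on $\mathcal H_0\times\mathcal A$ and

$$Q^U(h_{t+1},a):=Q(h_{t+1},a)+\frac{\tilde\beta(h_{t+1})-\beta_Q(h_{t+1})}{\gamma}.\tag{5}$$

By construction, $\beta_{Q^U}=\tilde\beta$. The first term of (4) carries the value, and the later terms describe the transition at increasing resolution.

### 4.2 Mean Squared Bayesian Bellman Error (MSBBE)

When $\eta=0$, Theorem 3.2 shows that $\bar B$ is a contraction whose unique bounded fixed point is $Q^\star$. Combining the theorem with the usual Bellman residual argument (Williams and Baird, 1993) also covers smoothing and incomplete optimisation.

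**Corollary 4.1.** *If $0\le Q\le1/(1-\gamma)$ and $|Q-\bar B[Q]|\le\tau$ almost surely, then every greedy policy $\pi$ of $Q$ satisfies*

$$J^\star-J^\pi\le\frac{2\tau}{1-\gamma}+\frac{2\gamma\eta}{(1-\gamma)^3}.$$

It remains to ask how well any Lipschitz architecture can do with the original operator. We average the BEN loss over discounted histories:

$$\operatorname{MSBBE}(Q):=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E\Big[\big(B^+[Q]-Q\big)^2(h_t,a_t)\Big].$$

Let $\mathcal L_L$ be the set of $Q$ with $|Q|\le2/(1-\gamma)$ such that, for almost every $(h,a)$, the function $\beta_Q(h,a,\cdot)$ is $L$-Lipschitz on the support of $\lambda(\cdot\mid s,a)$. Define

$$\Delta(L):=\inf\big\{\operatorname{MSBBE}(Q)+J^\star-J^\pi:\ Q\in\mathcal L_L,\ \pi\text{ greedy for }Q\big\}.$$

**Theorem 4.2.** *(a) If $Q^\star\in\mathcal L_G$ and $L>G$, then*

$$\Delta(L)\le\frac{\gamma G}{(1-\gamma)^3L}.$$

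*(b) For every $\gamma$ there are $c(\gamma)>0$ and a BAMDP with two contexts, four states and three actions such that $Q^\star\in\mathcal L_1$ and $\Delta(L)\ge c(\gamma)/L$ for all $L\ge1$.*

The upper bound depends on neither the state dimension nor the number of contexts.

## 5 Example: The Tiger Problem

Take the tiger problem (Kaelbling et al., 1998) with the parameters and reward scale of Fellows et al. (2024). A tiger is behind one of two doors, with a uniform prior. Opening its door pays $-500$, and opening the other pays $10$. Listening pays $-1$ and indicates the tiger's side with probability $0.85$ and the other side with probability $0.1$.

Suppose the agent listens once and hears the tiger on the left. The posterior probability of that side is $17/19$. By symmetry, hearing it on the right would have given the same target under $Q^\star$. The observed target therefore has the same likelihood in both contexts, and the bootstrapped posterior stays at $1/2$.

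Opening a door reveals the context, and the continuation value is then the same in both contexts. For the action that opens the right door,

$$B^\star[Q^\star]-B^+[Q^\star]=510\Big(\frac{17}{19}-\frac12\Big)=\frac{3825}{19}\approx201.$$

Hence $Q^\star$ is not a fixed point of $B^+$. The original experiment on this domain uses the model-based posterior, so it does not encounter the discrepancy. With our layer at $\eta=0$, the two observations have different targets and the bootstrapped posterior is $17/19$.

## 6 Conclusions

Bootstrapped targets are not automatically sufficient for Bayesian planning. A small unbiased rounding makes them sufficient for every dominated model and prior. For the unmodified operator, the limits are Lipschitz continuity for generic validity, growth $\gamma^{-t}$ for Bayes-optimal fixed points, and error of order $1/L$ for $L$-Lipschitz targets.

These results concern information and make no claim of computational efficiency. The layer uses exact real arithmetic, and the law of its output need not be easier to model than the transition law. Corollary 3.5(a) shows that this cannot in general be avoided by compressing the transition while keeping (1) for all priors. We have not determined the optimal dependence on $\gamma$ in Theorem 4.2.

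## Impact Statement

This work is theoretical. It identifies conditions that should be checked before a model-free agent is described as Bayes-optimal.

## Appendix A. The Original Argument and Its Gap

The proof of (1) in Fellows et al. (2024) replaces the conditional law of $\phi$ given $(b_0,\dots,b_{t-1},h_t,a_t)$ by the posterior (3). The first of these conditions on the whole history and equals $\mu$. The step therefore assumes that $\mu_Q=\mu$.

Two other readings of the formulation are possible. One could replace (3) by the exact conditional law given the dataset $\{(b_i,h_i,a_i)\}_{i<t}$. This agrees with (3) at $t=1$, which is the only time at which an updated posterior matters in Theorem 3.7(b), Theorem 4.2(b) and Section 5. Those counterexamples are therefore unaffected.

Alternatively, one could take the Bellman model as primitive and declare the law of a transition given its target to be free of $\phi$. This assumes sufficiency, and the implied BAMDP changes with $Q$. To compare with a fixed BAMDP one uses the pushforward model (2), as in their Corollary 3.4.

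## Appendix B. Proofs

### B.1 Measure-Theoretic Tools

We use three standard results.

* **Disintegration** (Bertsekas and Shreve, 1978, Proposition 7.27). For Borel spaces, a probability kernel from $Z$ to $Y\times X$ factors into its $Y$-marginal and a probability kernel from $Z\times Y$ to $X$. Thus $\kappa$ can be chosen jointly Borel. For $Q^U$ at step $t$, we choose it as a Borel function of $(U_t,h_t,a_t,b)$, where $U_t:=(U_{t,j})_j$.
* **Lusin–Souslin theorem** (Kechris, 1995, Section 15.A). An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse.
* **Coarea formula** (Federer, 1969, Theorem 3.2.11). For Lipschitz $\beta:\mathbb R^{n+1}\to\mathbb R$ and Borel $E$, we have $\int_E\|\nabla\beta\|\,dx=\int_{\mathbb R}\mathrm{Haus}^n(E\cap\beta^{-1}(b))\,db$, where $\mathrm{Haus}^n$ is $n$-dimensional Hausdorff measure.

Let $\Lambda$ be the law of a trajectory with initial law $P_0$, uniform actions and transition kernel $\lambda$. On each $\mathcal H_t$, the law of every BAMDP dominated by $\lambda$ is absolutely continuous with respect to $\Lambda$. In the next two lemmas, $(h,a)$ is fixed and omitted.

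**Lemma B.1.** *Let $N\subseteq\mathbb R$ and $D:N\to\mathcal X$ be Borel. If $D(\beta(x))=x$ for $\lambda$-almost every $x\in\beta^{-1}(N)$, then almost every such $x$ is decoded. In particular, if $\beta$ is injective on a Borel set of full measure, almost every $x$ is decoded.*

*Proof.* By disintegration,

$$\int_N\kappa(\mathcal X\setminus\{D(b)\}\mid b)\,(\lambda\circ\beta^{-1})(db)=\lambda\{x:\beta(x)\in N,\ x\ne D(\beta(x))\}=0.$$

So $\kappa(\cdot\mid\beta(x))=\delta_{D(\beta(x))}=\delta_x$ for almost every $x\in\beta^{-1}(N)$. For the last claim, the Lusin–Souslin theorem supplies $N$ and $D$. ∎

**Lemma B.2.** *Let $n\ge1$, let $\lambda$ be Lebesgue measure on $[0,1]^{n+1}$, and let $\beta$ be Lipschitz. Then $\nabla\beta=0$ almost everywhere on the set $E$ of $x$ for which $\kappa(\cdot\mid\beta(x))$ is a point mass.*

*Proof.* The set $E$ is Borel because it is where $\kappa(\cdot\mid\beta(x))$ has zero variance. Let $D(b)$ be the mean of $\kappa(\cdot\mid b)$. By disintegration, $x=D(\beta(x))$ on a Borel set $E'\subseteq E$ with $\lambda(E\setminus E')=0$. Each level set of $\beta$ meets $E'$ in at most one point, which has zero $\mathrm{Haus}^n$ measure. The coarea formula, applied to a Lipschitz extension of $\beta$, gives $\int_{E'}\|\nabla\beta\|\,dx=0$. ∎

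### B.2 Proof of Theorem 3.2

**Step 1: accuracy and bias.** Let $u$ be uniform on $[0,1)$. Since $z-1<\lfloor z\rfloor\le z$ and $\mathbb E\lfloor z+u\rfloor=z$, we have

$$|S_\zeta(y+u)-y|\le1,\qquad\mathbb E\,S_\zeta(y+u)=y.$$

The identity $j/(j+1)!=1/j!-1/(j+1)!$ gives, for every $J\ge0$,

$$\sum_{j>J}jw_j\le\frac{w_0}{2^{J+1}}\sum_{j>J}\frac{j}{(j+1)!}=\frac{w_J}{2}.\tag{6}$$

All series in Section 4.1 therefore converge uniformly. Summing term by term gives

$$|\tilde\beta-\beta_Q|\le\sum_jw_j\le\epsilon^2\le\epsilon,\qquad\mathbb E_U\tilde\beta=\beta_Q.\tag{7}$$

Together with (5), this proves (a).

**Step 2: the code set.** Let

$$N:=\Big\{\sum_{j\ge0}w_jk_j:\ k_0\in\mathbb Z,\ k_j\in\{0,\dots,j\}\text{ for }j\ge1\Big\}.$$

If two digit sequences first differ at index $J$, their sums differ by at least $w_J/2$, by (6). So each point of $N$ has unique digits, and each digit is a continuous function on $N$.

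For fixed $k_0$, the corresponding part of $N$ is compact. For every $J$ it is covered by $(J+1)!$ intervals of length $w_J/2$, whose total length is $w_02^{-J-1}$. Hence $N$ is a Borel set of Lebesgue measure zero.

Define a Borel map $D:N\to\mathcal X$ by

$$D(b)^{(i)}:=\sigma^{-1}\Big(\lim_{j\to\infty,\ j\equiv i\ (\mathrm{mod}\ n+1)}\frac{k_j(b)}{j}\Big)$$

whenever this defines a point of $\mathcal X$, and by a fixed default point otherwise.

Let $F_t$ be the event that, for every $j\ge0$, the argument $g_j(h_{t+1})+U_{t,j}$ lies outside the ramps of $S_{\zeta_j}$. On $F_t$, the sum (4) has integer digits $k_j=\lfloor g_j+U_{t,j}\rfloor$. For $j\ge1$ these satisfy $0\le k_j\le j$ and $|k_j-g_j|\le1$. Consequently,

$$F_t\quad\Longrightarrow\quad\tilde\beta(h_{t+1})\in N\ \text{ and }\ D(\tilde\beta(h_{t+1}))=x_t.\tag{8}$$

**Step 3: the case $\eta=0$.** There are no ramps, so $F_t$ always holds. By (8), $\tilde\beta(h,a,\cdot)$ is injective and every step is decoded. Thus $\ell_{Q^U}=\ell$, which gives $\mu_{Q^U}=\mu$ and $B^+[Q^U]=B^\star[Q^U]$. Averaging over $U$ and using (7) gives $\bar B[Q]=B^\star[Q]$. This proves (b).

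**Step 4: ramps almost never produce a code point.** Let $\eta>0$ and fix $h_{t+1}$. The $j$th argument lies on a ramp with probability $\zeta_j$, so

$$\mathbb P_U(F_t)\ge1-\sum_j\zeta_j=1-\eta.\tag{9}$$

Condition on all dithers except $U_{t,j}$. Where the $j$th argument lies on a ramp, $\tilde\beta$ is a piecewise affine function of $U_{t,j}$ with nonzero slope $w_j/\zeta_j$. Since $N$ is null, the probability that this argument lies on a ramp and $\tilde\beta\in N$ is zero. A countable union over $j$ gives

$$\mathbb P_U(F_t^c\cap\{\tilde\beta\in N\})=0.\tag{10}$$

Now fix only $(h_t,a_t)$. By (8), (10) and Fubini's theorem, the function $\tilde\beta(h_t,a_t,\cdot)$ satisfies the hypothesis of Lemma B.1 for almost every $U_t$. The conditional law of $x_t$ is absolutely continuous with respect to $\lambda$, and the trajectory is independent of $U$. It follows that, almost surely over the trajectory and dither jointly, $F_t$ implies that step $t$ is decoded.

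Given $h_t$, the events $F_0,\dots,F_{t-1}$ are independent. By (9) and Fubini's theorem, for almost every $h_t$, all of the first $t$ steps are decoded with probability at least $(1-\eta)^t$. On that event $\mu_{Q^U}(\cdot\mid h_t)=\mu(\cdot\mid h_t)$.

**Step 5: the operator bound.** The posterior $\mu_{Q^U}(\cdot\mid h_t)$ depends only on $U_0,\dots,U_{t-1}$. The function $m_{Q^U}(h_t,a,\cdot)$ depends only on $U_t$ and has mean $m_Q(h_t,a,\cdot)$, by (7). Therefore

$$\bar B[Q](h_t,a)=\mathbb E_U\int m_Q(h_t,a,\phi)\,\mu_{Q^U}(d\phi\mid h_t).$$

The integral equals $B^\star[Q](h_t,a)$ except on an event of probability at most $1-(1-\eta)^t\le t\eta$. On that event, the difference is at most the oscillation of $m_Q(h_t,a,\cdot)$.

**Step 6: the Lipschitz constant.** For $j\ge1$, the function $g_j$ is $j$-Lipschitz. By (6), $w_0g_0$ is $(G+w_0/2)$-Lipschitz on the given set. Since $S_\zeta$ is $1/\zeta$-Lipschitz, the constant of $\tilde\beta$ is at most

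$$\frac{G+w_0/2}{\zeta_0}+\sum_{j\ge1}\frac{jw_j}{\zeta_j}=\frac{G+\epsilon^2/4}{(1-\epsilon)\eta}+\frac{\epsilon}{2\eta}\le\frac{G+\epsilon}{(1-\epsilon)\eta}.$$

This completes (c). ∎

### B.3 Proof of Proposition 3.3

Write $\beta=\beta_Q(h,a,\cdot)$ and let $E$ be the set of decoded transitions. For every $s'$, we have $\beta(1,s')-\beta(0,s')\ge1-2\epsilon$. Integrating over $s'$ and applying Lemma B.2 gives

$$1-2\epsilon\le\int_{\mathcal X}\partial_r\beta\,dx\le L\,\lambda(\mathcal X\setminus E).\qquad∎$$

### B.4 Proof of Proposition 3.4

Write $m(\phi):=m_Q(h,a,\phi)$ and $W(\phi):=\ell_Q(\phi\mid h)/\ell(\phi\mid h)$. If $m$ is constant, all posterior averages of it agree. If $W$ is constant, the two posteriors agree.

For a prior with support $\{\phi_1,\phi_2\}$,

$$(B^+[Q]-B^\star[Q])(h,a)=\big(\mu_Q(\phi_1\mid h)-\mu(\phi_1\mid h)\big)\big(m(\phi_1)-m(\phi_2)\big).\tag{11}$$

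Comparing posterior odds shows that the first factor vanishes exactly when $W(\phi_1)=W(\phi_2)$.

Suppose (1) holds for every prior and $m$ is not constant. Choose $\phi_1,\phi_2$ with $m(\phi_1)\ne m(\phi_2)$. By (11), $W(\phi_1)=W(\phi_2)$. For any other $\phi$, the value $m(\phi)$ differs from at least one of $m(\phi_1)$ and $m(\phi_2)$. Applying (11) to that pair gives $W(\phi)=W(\phi_1)$. ∎

### B.5 Proof of Corollary 3.5

Fix $(h_t,a)$, keep the notation $m$ and $W$, and put $\kappa_i:=\kappa(\cdot\mid h_i,a_i,b_i)$. The Gaussian normalising constants cancel, so

$$W(\phi)=\prod_{i<t}\int\exp\Big(\langle\phi,y-x_i\rangle-\tfrac12\|y\|^2+\tfrac12\|x_i\|^2\Big)\,\kappa_i(dy).$$

Both $W$ and $m$ extend to real-analytic functions on $\mathbb R^{n+1}$. The Hessian of $\log W$ is the sum of the covariance matrices of exponential tilts of the $\kappa_i$. Hence $W$ can be constant on $\Phi$ only if every $\kappa_i$ is a point mass.

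If $m$ equals a constant $c$ on $\Phi$, then

$$\int_{\mathcal X}\big(\beta_Q(h_t,a,y)-c\big)e^{-\|y\|^2/2}e^{\langle\phi,y\rangle}\,dy=0$$

for all $\phi$. Uniqueness of Laplace transforms gives $\beta_Q(h_t,a,\cdot)=c$ almost everywhere. These two facts and Proposition 3.4 prove (a).

Under the hypothesis of (b), $m$ is never constant. By Lemma B.2, $\kappa_0$ is $\Lambda$-almost surely not a point mass, so $W$ is almost surely nonconstant for every $t\ge1$. The zero set of a nonzero real-analytic function is Lebesgue null. Thus, for $\Lambda$-almost every $(h_t,a)$, both $m(\phi_1)\ne m(\phi_2)$ and $W(\phi_1)\ne W(\phi_2)$ hold for almost every pair $(\phi_1,\phi_2)$. Fubini's theorem exchanges the two quantifiers. Equation (11), absolute continuity and a countable union over $t$ prove (b). ∎

### B.6 Proof of Theorem 3.6

Assume first that $\varpi(u)/u\to\infty$. For $z\in\mathcal H_{t+1}$, let $x(z)$ be its last transition. For $t\ge0$ and $k\ge1$, let $O_{t,k}$ be the set of $Q\in\mathcal Q_\varpi$ for which there is a compact $C\subseteq\mathcal H_{t+1}$ with $\Lambda(C)>1-2^{-k}$ such that

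$$z,z'\in C,\quad\|x(z)-x(z')\|\ge1/k\quad\Longrightarrow\quad\beta_Q(z)\ne\beta_Q(z').\tag{12}$$

**Openness.** The pairs on the left of (12) form a compact set. On it, the continuous function $|\beta_Q(z)-\beta_Q(z')|$ is bounded away from zero. So (12) survives small uniform perturbations of $Q$.

**Density.** We modify $Q$ only on $\mathcal H_{t+1}\times\mathcal A$. By the definition of $\mathcal Q_\varpi$, we may assume it is Lipschitz there. Apply the layer at this level with $\eta=2^{-k-1}$. By (9) and Fubini's theorem, there is a dither for which the set of histories satisfying $F_t$ has $\Lambda$-measure at least $1-2^{-k-1}$. Choose a compact subset $C$ of it with measure greater than $1-2^{-k}$. By (8), the modified function satisfies (12).

The perturbation has supremum norm at most $\epsilon/\gamma$. By Theorem 3.2(c), its Lipschitz constant is at most some $R$ that does not depend on $\epsilon\le1/2$. Since $\varpi(u)$ and $u/\varpi(u)$ are nondecreasing, its $\varpi$-seminorm is at most

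$$\sup_{u>0}\frac{\min\{2\epsilon/\gamma,\ Ru\}}{\varpi(u)}=\frac{2\epsilon/\gamma}{\varpi\big(2\epsilon/(\gamma R)\big)}.$$

This tends to zero with $\epsilon$, so $O_{t,k}$ is dense.

**Conclusion.** By Baire's theorem, $\bigcap_{t,k}O_{t,k}$ is a dense $G_\delta$ set. Take $Q$ in it, with witnesses $C_{t,k}$. By the Borel–Cantelli lemma, $E_t:=\liminf_kC_{t,k}$ has full $\Lambda$-measure. Any two points of $E_t$ lie in $C_{t,k}$ for all large $k$, so by (12) they have the same last transition whenever they have the same target.

For $\Lambda$-almost every $(h_t,a_t)$, the function $\beta_Q(h_t,a_t,\cdot)$ is therefore injective on a Borel set of full $\lambda$-measure. By Lemma B.1, every step is decoded $\Lambda$-almost surely. This property does not involve the densities or the prior. Absolute continuity gives $\mu_Q=\mu$, and hence (1), almost surely in every model dominated by $\lambda$.

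Finally, suppose $\varpi(u)\le cu$. Every $Q$ of norm less than $1/c$ is $1$-Lipschitz on each $\mathcal H_t$. Then $\beta_Q$ is Lipschitz and $\partial_r\beta_Q\ge1-\gamma>0$ almost everywhere, so Corollary 3.5(b) applies. ∎

### B.7 Proof of Theorem 3.7

**Part (a).** Apply the layer to $Q^\star$ with $\eta=0$, accuracy $\epsilon':=(1-\gamma)\epsilon/2$ and any fixed dither. Let $Z:=\tilde\beta-\beta_{Q^\star}$, so that $|Z|\le\epsilon'$. Let $\bar Z(h,a)$ be the mean of $Z(h,a,x)$ under the BAMDP transition from $(h,a)$. Define recursively

$$f(h_0):=0,\qquad\gamma f(h,a,x):=f(h)+Z(h,a,x)-\bar Z(h,a),$$

and set $Q(h,a):=Q^\star(h,a)+f(h)$. This function has the same greedy policies as $Q^\star$. By induction,

$$\gamma^t|f(h_t)|\le2\epsilon'\sum_{i<t}\gamma^i\le\epsilon.$$

Its bootstrap function is

$$\beta_Q(h,a,x)=\tilde\beta(h,a,x)+f(h)-\bar Z(h,a),$$

which is injective in $x$ by (8). Hence $\mu_Q=\mu$. Since $Z-\bar Z$ has conditional mean zero,

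$$B^+[Q](h,a)=B^\star[Q](h,a)=B^\star[Q^\star](h,a)+f(h)=Q(h,a).$$

**Part (b).** Choose an integer $K\ge8/\epsilon$ and put $M:=K^3$. The context is uniform on $\{1,\dots,M\}$. The states are a start state, cue states $1,\dots,M$, and an absorbing state with reward zero. The actions are doors $1,\dots,M$ and a safe action.

* At the start, every action pays zero and leads to cue $j$ with probability $\frac12\mathbf 1\{j=\phi\}+\frac1{2M}$.
* At any cue, door $i$ pays a Bernoulli reward with mean $\frac1M+\frac12\mathbf 1\{i=\phi\}$. The safe action pays $\theta:=\frac1{4K}+\frac5{4M}$. The next state is the absorbing state.

All contexts give positive probability to the same histories, and we consider only those histories. The cue is marginally uniform. Opening the cued door shows that $J^\star\ge\gamma/4$.

Let $Q$ be a fixed point with $\liminf_t\gamma^t\|Q\|_t=0$. Iterating the fixed-point equation in the absorbing state gives $|Q(h_2,a)|\le\gamma^{t-2}\|Q\|_t$ for all $t\ge2$. So $Q(h_2,a)=0$, and $Q(h_1,a)$ is the mean immediate reward under $\mu_Q(\cdot\mid h_1)$.

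Fix $a_0$ and partition the cues into blocks according to their target $b_0=\gamma V_Q(h_1)$. For a cue in a block $C$ of size $k$, formula (3) gives

$$\mu_Q(\phi\mid h_1)=\frac{\mathbf 1\{\phi\in C\}}{2k}+\frac1{2M}.$$

The best door then has value $\frac1{4k}+\frac5{4M}$, so

$$V_Q(h_1)=\max\Big\{\theta,\ \frac1{4k}+\frac5{4M}\Big\}.$$

This depends only on $k$. Different blocks have different targets, so they must have different sizes. At most $1+\dots+K\le K^2$ cues therefore lie in blocks of size at most $K$. At every other cue, the safe action is the unique greedy action. This holds for each $a_0$, so

$$J^\pi\le\gamma\Big(\theta+\frac{K^2}{M}\Big)\le\frac{2\gamma}{K}\le\epsilon J^\star.$$

For existence, let $Q$ be zero in the absorbing state, the prior mean reward at each cue, and $\gamma\theta$ at the start. All cues then lie in one block, so $\mu_Q(\cdot\mid h_1)$ is the prior and $V_Q(h_1)=\theta$. This $Q$ is a bounded fixed point. ∎

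### B.8 Proof of Corollary 4.1

Let $e:=B^\star[Q]-Q$. Since $0\le\beta_Q\le1/(1-\gamma)$, Theorem 3.2 gives

$$|e(h_t,a_t)|\le\tau+\frac{t\eta}{1-\gamma}$$

almost surely under every policy. The discounted sum of these bounds is $\Gamma:=\tau/(1-\gamma)+\gamma\eta/(1-\gamma)^3$.

For any policy $\pi'$, telescoping gives

$$J^{\pi'}=\mathbb E\,V_Q(h_0)+\sum_{t\ge0}\gamma^t\,\mathbb E^{\pi'}\big[e(h_t,a_t)+Q(h_t,a_t)-V_Q(h_t)\big].$$

The term $Q-V_Q$ is nonpositive, and it is zero under a greedy policy. Thus $J^\star\le\mathbb E\,V_Q(h_0)+\Gamma$ and $J^\pi\ge\mathbb E\,V_Q(h_0)-\Gamma$. ∎

### B.9 Proof of Theorem 4.2

**Part (a).** Take $\epsilon\le\min\{\gamma,1/2\}$ small enough that

$$\eta:=\frac{G+\epsilon}{(1-\epsilon)L}<1,$$

and apply the layer to $Q=Q^\star$. By Theorem 3.2, every $Q^U$ belongs to $\mathcal L_L$, and its greedy policies are Bayes-optimal.

Where $\mu_{Q^U}=\mu$, equations (5) and (7) give $|B^+[Q^U]-Q^U|\le2\epsilon/\gamma$. Elsewhere the residual is at most $1/(1-\gamma)+2\epsilon/\gamma$. At time $t$, the second case has probability at most $t\eta$. Hence

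$$\mathbb E_U\operatorname{MSBBE}(Q^U)\le\Big(\frac{2\epsilon}\gamma\Big)^2+\Big(\frac1{1-\gamma}+\frac{2\epsilon}\gamma\Big)^2\frac{\gamma\eta}{1-\gamma}.$$

Some dither does at least as well as this mean. Letting $\epsilon\to0$ proves (a).

**Part (b).** The context is uniform on $\{1,2\}$. The states are a start state, two cues and an absorbing state with reward zero.

* At the start, every action pays a uniform reward on $[0,1]$. Independently, the cue equals $\phi$ with probability $3/4$.
* At either cue, door $i\in\{1,2\}$ pays a Bernoulli reward with mean $\frac14+\frac12\mathbf 1\{i=\phi\}$. A safe action pays $9/16$. The next state is the absorbing state.

Let $\lambda$ be the average of the two transition kernels. Under the true posterior, the cued door has mean $5/8$ and the other door has mean $3/8$. Any action other than the cued door therefore loses at least $1/16$ at time $1$. Also, $\beta_{Q^\star}$ equals $r_0+5\gamma/8$ at the first step and $r_t$ afterwards, so $Q^\star\in\mathcal L_1$.

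Fix $Q\in\mathcal L_L$ and a greedy policy $\pi$. Put $\xi:=(1-\gamma)/128$, and choose $T\ge2$ with $2\gamma^{T-1}/(1-\gamma)\le1/128$. Call $h_1$ *accurate* if $|B^+[Q]-Q|(h_t,a)\le\xi$ for every action $a$ and every continuation $h_t$ of positive conditional probability with $1\le t<T$. Each such pair $(h_t,a)$ has conditional probability at least $3^{-T}/4$. If $q$ is the probability that $h_1$ is not accurate, then

$$\operatorname{MSBBE}(Q)\ge c_1q,\qquad c_1:=\tfrac14(1-\gamma)\gamma^T3^{-T}\xi^2.$$

If $q\ge1/(32L)$, this is the required bound. Assume otherwise, and fix any first action $a_0$. Conditional on $a_0$, the probability of an inaccurate history is at most $3q<3/(32L)$.

*Values at accurate histories.* Let $\rho_j(b)$ be the mass that $\kappa(\cdot\mid h_0,a_0,b)$ gives to cue $j$. The bootstrapped posterior of context $j$ is $1/4+\rho_j(b_0)/2$. Under that posterior, the mean rewards are

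$$\bar r(j)=\frac38+\frac{\rho_j(b_0)}4,\qquad\bar r(\mathrm{safe})=\frac9{16}.$$

Both contexts allow the same continuations. Iterating the residual bound through the absorbing state therefore gives, for accurate $h_1$,

$$|Q(h_1,a)-\bar r(a)|\le\frac{\xi}{1-\gamma}+\frac{2\gamma^{T-1}}{1-\gamma}\le\frac1{64}.\tag{13}$$

In particular, $V_Q(h_1)\in[35/64,\,41/64]$.

*The two cues share a range of targets.* Let $f_j(r):=\beta_Q(h_0,a_0,(r,j))$. For each cue, the rewards giving inaccurate histories have measure less than $3/(16L)<1/4$. So each cue has an accurate history with $r\le1/4$ and one with $r\ge3/4$. By continuity, the ranges of both $f_1$ and $f_2$ contain

$$I:=\Big[\frac14+\frac{41\gamma}{64},\ \frac34+\frac{35\gamma}{64}\Big],$$

whose length is at least $3/8$.

The sets $A_j:=\{b\in I:\rho_j(b)\le1/2\}$ cover $I$. Since $f_j$ is $L$-Lipschitz and maps $f_j^{-1}(A_j)$ onto $A_j$, we have $\operatorname{Leb}(f_j^{-1}(A_j))\ge\operatorname{Leb}(A_j)/L$. Hence

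$$\mathbb P\big(\rho_{s_1}(b_0)\le\tfrac12\ \big|\ a_0\big)\ge\frac{\operatorname{Leb}(A_1)+\operatorname{Leb}(A_2)}{2L}\ge\frac3{16L}.$$

*Loss of return.* With conditional probability at least $3/(32L)$, this event occurs at an accurate history. There, (13) gives the cued door a value of at most $33/64$ and the safe action a value of at least $35/64$. So $\pi$ does not open the cued door. Since this holds for every $a_0$,

$$J^\star-J^\pi\ge\frac{\gamma}{16}\cdot\frac3{32L}=\frac{3\gamma}{512L}.$$

The claim follows with $c(\gamma):=\min\{c_1/32,\ 3\gamma/512\}$. ∎
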